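# Sharp Generalization Laws for Non-Linear Model Merging: Rational Complexity, Sign Election, and Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most effective merging methods elect signs, invert Gram matrices or flatten singular values. These operations are discontinuous or badly conditioned, so stability of the experts does not carry over to the merged model. We prove a generalization bound for such methods that makes no assumption on how the $N$ independent experts are fine-tuned. If a bounded merge is a matrix formula with $s$ occurrences of sums over experts, its generalization gap on smooth, possibly non-convex losses is $O(s/\sqrt N)$, plus a term that vanishes with the sample size. No Lipschitz constant or condition number of the merge appears, and the bound extends to merges that such formulas approximate. With matching lower bounds, we obtain the worst-case gap of the main families of rules. It is $\Theta(N^{-2})$ for averaging, $\Theta(N^{-1/2})$ for TIES, and $\Theta(\min\{1,\log\kappa/\sqrt N\})$ for spectral whitening at precision $\kappa\ge N^2$. The lower bounds for TIES and exact whitening persist for gradient descent on strongly convex losses, at every sample size.

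**Index Terms.** Model merging, generalization, stability, influence, rational approximation.

## I. Introduction

Model merging combines separately fine-tuned experts into one model. Early methods average the weights [2], [3]. Later methods resolve sign conflicts [4], reweight by curvature [6], [7], or whiten the spectrum of the update [8], [9]. A theory of merging therefore has to say when a non-linear merge generalizes.

Li et al. [1] proposed to answer this with $L_2$-stability. They analyze linear merging of SGD experts, with a step size of order $1/(KL)$ for $K$ steps on an $L$-smooth loss. They then assert that sign consensus and pruning strictly reduce the excess error [1, Corollary 1]. Two obstacles remain. First, as they stress, the hyperparameters of public checkpoints are usually unknown. Second, an arbitrarily small change in one expert can flip an elected sign or rotate a singular subspace.

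We address both obstacles by deriving stability from the algebraic form of the merging rule. Table I lists the resulting laws.

**Table I.** Worst-case generalization gap for large samples, in units of $LR^2$. The radius $R$ is defined in Section III.

| Merging rule | Gap, up to constants |
|---|---|
| Averaging | $1/N^2$ |
| TIES | $1/\sqrt N$ |
| Iso-C at precision $\kappa\ge N^2$ | $\min\{1,\log\kappa/\sqrt N\}$ |
| Exact Iso-C | $1$ |
| Worst formula of size $s\ge2$ | $\min\{1,s/\sqrt N\}$ |

Our contributions are the following.

- **One bound for non-linear rules.** Theorem 1 controls the gap by how well short matrix formulas approximate the merge. Each expert may use any optimizer and any hyperparameters.
- **Sharp scaling laws.** Theorem 2 proves every row of Table I in both directions. The factor $\log\kappa$ arises only when the experts do not commute.
- **Non-linearity can create overfitting.** In Theorem 3, gradient descent produces arbitrarily stable experts and their average generalizes. TIES and Iso-C still overfit, however much data is available. This disproves [1, Corollary 1] as a general statement.

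## II. Related Works

### A. Model Merging Methods

Model soups [2] and task arithmetic [3] are linear. TIES [4] trims each task vector, elects a sign in each coordinate, and averages the entries with that sign. DARE [5] randomly drops and rescales entries before a merge. Fisher merging [6] and RegMean [7] solve a linear system assembled from local statistics. TSV-M [8] and Iso-C [9] orthogonalize singular vectors or equalize singular values.

**Open Questions.** Each of these rules sums local statistics and applies a short algebraic recipe to the sums. We ask whether this shared form alone implies generalization.

### B. Theory of Merging and Stability

Besides [1], merging has been analyzed through linearization [10], rate-distortion theory [11] and output-space projection [12]. Stability bounds for SGD [13], [14] depend on its hyperparameters. Stability for arbitrary base algorithms is known when their outputs are averaged [15], [16].

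For scalar non-linearities, the closest results are Peres's theorem on weighted majorities [17] and work on the Gotsman–Linial problem for polynomial threshold functions [18], [19]. We also recall 2026 announcements of influence bounds of order $\text{degree}\cdot\sqrt N$ for scalar threshold and rational functions, obtained by related operator arguments. We cannot supply a reference and do not use them, but we claim no priority for the scalar case of Theorem 1.

Our proofs borrow several ideas.

- The upper bound carries the link between rational functions and finite-rank Hankel operators [20] over to the Boolean cube. Its dimension count resembles Smolensky's [21], and it uses Newman's approximants [22].
- The spectral lower bound uses a chain with geometric weights, as in Wilson [23], and a relative perturbation argument in the style of R.-C. Li [24].
- Assigning a codeword to each dataset follows Feldman [25]. Making gradient descent decode its own dataset follows [26].

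**Open Questions.** We know of no earlier bound for sign-electing or spectral merges of arbitrary experts, and no lower bound separating the two.

## III. Problem Formulation

There are $N\ge2$ tasks. Task $i$ has a dataset $\mathcal D_i$ of at least $n$ i.i.d. samples from $\mathcal P_i$. Let $U_i$ consist of $\mathcal D_i$ and the random seed of expert $i$. The $U_i$ are independent. We place the pretrained weights at the origin, so expert $i$ is a task vector $\tau_i=\tau_i(U_i)$.

Let $F_i$ and $f_i$ be the population and empirical risks of task $i$ under a loss $\ell(x;z)$. Let $F$ and $f$ be their averages over tasks. A *merged model* is a bounded measurable function $M=M(U_1,\dots,U_N)$. Its generalization gap and excess error are
$$\mathcal E_G=\mathbb E[F(M)-f(M)],\qquad \mathcal E=\mathbb E[F(M)-\inf f]\ge\mathcal E_G .$$
Shared randomness that is independent of the $U_i$ is handled by conditioning on it.

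The weights of a layer form a matrix whose smaller side is $d$. A vector is treated as a diagonal matrix. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. If $\|\tau_i\|_{\rm op}\le B$ always holds, the experts have *radius* $R=B\sqrt d$. Rules act layer by layer. Both $R^2$ and the next quantity add over layers.

**Definition 1 (Influence).** Let $\mathbb E_i$ average over $U_i$, and let $M^{(i)}$ be $M$ with $U_i$ resampled. Then
$$\mathcal I(M)=\frac1N\sum_{i}\mathbb E\|M-\mathbb E_iM\|^2=\frac1{2N}\sum_i\mathbb E\|M-M^{(i)}\|^2 .$$

This is the on-average model stability of [14], with a whole expert replaced in place of one sample.

**Definition 2 (Rational complexity).** A *pooled statistic* is a matrix $S_0+\sum_iS_i(U_i)$ with at most $d$ rows or at most $d$ columns. The maps $S_i$ are arbitrary. A *formula of size $s$* is built from constant matrices and pooled statistics by sums, products and inverses. Pooled statistics occur at most $s$ times, counting repetitions, and each inverse must exist for all inputs. Put
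$$\rho_s(M)=\inf_{\Phi\text{ of size }s}\ \sup_{U_1,\dots,U_N}\|M-\Phi\|_{\rm op},\qquad \Lambda(M)=d\sum_{s\ge0}\rho_s(M)^2 .$$

We study three rules in detail.

- **Averaging** returns $\bar\tau=\frac1N\sum_i\tau_i$.
- **TIES** keeps a fixed fraction of the largest-magnitude entries of each $\tau_i$. In each coordinate, it returns the mean of the positive entries if the sum of all kept entries is positive. It returns the mean of the negative entries if that sum is negative, and $0$ otherwise.
- **Iso-C at precision $\kappa\ge1$** returns
$$\frac{\|\bar\tau\|_*}{d}\;\bar\tau\big(\bar\tau^\top\bar\tau+(B/\kappa)^2I\big)^{-1/2}.$$
The limit $\kappa=\infty$, called *exact Iso-C*, replaces each nonzero singular value by the mean singular value. This is the rule of [9] up to a global scale, with zero singular values left at zero.

## IV. Theoretical Analysis

The upper bounds need two assumptions. All proofs are in the Appendix.

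**Assumption 1 (Smoothness).** For every $z$, the gradient $\nabla\ell(\cdot;z)$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** For all $i$ and $x$, $\mathbb E_{z\sim\mathcal P_i}\|\nabla\ell(x;z)-\nabla F_i(x)\|^2\le\sigma^2$.

The letters $c,C$ denote positive absolute constants. In lower bounds for TIES, $c$ may depend on the kept fraction.

### A. Generalization Error of a General Merging Rule

**Lemma 1 (Generalization via influence).** Under Assumptions 1 and 2,
$$|\mathcal E_G|\le L\,\mathcal I(M)+\sigma\sqrt{\mathcal I(M)/n}.$$

**Theorem 1 (Stability from rational complexity).** For all independent $U_1,\dots,U_N$ and every merged model $M$,
$$\mathcal I(M)\le\frac{8\Lambda(M)}{\sqrt N}.$$
If $M'$ is obtained by resampling each $U_i$ independently with probability $p$, then $\mathbb E\|M-M'\|^2\le16\Lambda(M)\sqrt p$. Under Assumptions 1 and 2,
$$|\mathcal E_G|\le\frac{8L\Lambda(M)}{\sqrt N}+\sigma\sqrt{\frac{8\Lambda(M)}{n\sqrt N}} .$$

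**Remark 1 (Rules covered).** A formula of size $s$ whose output has operator norm at most $B$ satisfies $\Lambda\le sR^2$. Its intermediate values may be arbitrarily large or close to singular.

Fisher merging and RegMean have the form $(\sum_iG_i)^{-1}\sum_iG_i\tau_i$, which has size $2$. Whenever their output is bounded by $B$, they satisfy $\mathcal I\le16R^2/\sqrt N$, even though $G_i$ is computed from the training data. Local preprocessing such as DARE only changes $B$. Step 3 of the Appendix gives $\mathcal I\le CR^2\log(\kappa N)/N$ for damped TSV-M.

### B. Sharp Scaling Laws

**Theorem 2 (Matching upper and lower bounds).** Define the rate $\alpha$ by

- (a) $\alpha=N^{-2}$ for averaging;
- (b) $\alpha=N^{-1/2}$ for TIES;
- (c) $\alpha=\min\{1,\log\kappa/\sqrt N\}$ for Iso-C with $N^2\le\kappa\le\infty$;
- (d) $\alpha=\min\{1,s/\sqrt N\}$ for formulas of size $s\ge2$ whose output has operator norm at most $B$.

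*Upper bound.* Under Assumptions 1 and 2, all experts of radius $R$ give
$$|\mathcal E_G|\le C\big(LR^2\alpha+\sigma R\sqrt{\alpha/n}\big).$$

*Lower bound.* For every $n$ there is a problem with non-negative convex $L$-smooth losses, $\sigma\le LR$, and dimension polynomial in $n$ and $N$, with the following property. There are experts of radius $R$ that minimize their empirical risks and, for all datasets,
$$f(M)=\min F=0,\qquad F(M)\ge cLR^2\alpha .$$
In case (d), the lower bound holds for some formula of size $s$.

For $\sigma\le LR$, the two bounds match once $n\ge1/\alpha$.

**Remark 2 (Hyperparameters).** Training length, learning rate, batch size and optimizer enter the upper bounds only through $R$. At a fixed radius, any further damage from over-training must appear in the training loss of the merged model.

**Remark 3 (The cost of non-commutativity).** Whitening is the matrix version of taking a sign. For diagonal experts, Iso-C has influence $O(R^2/\sqrt N)$ at every precision (Step 3). For general matrices, one expert can rearrange the singular vectors at all $\log\kappa$ scales at once. In particular, Peres's theorem has no dimension-free analogue for the matrix sign. Theorem 1 shows that it does have one for bounded matrix formulas.

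### C. More Data Does Not Remove the Gap

**Theorem 3 (Stable experts, overfitting merge).** Fix $N\ge2$, $n\ge1$, $K\ge2$, $0<\eta\le1/L$ and $R,\xi>0$. For each of TIES and exact Iso-C there is a problem with non-negative, $L$-smooth, $L/8$-strongly convex losses, and with bounded gradient variance and heterogeneity, on which $K$ steps of full-batch gradient descent with step $\eta$ give the following.

1. The experts have radius at most $R$. Replacing the entire dataset of an expert moves it by at most $\xi$.
2. Averaging has $|\mathcal E_G|\le\xi$. In the TIES problem it also has $\mathcal E\le\xi$.
3. TIES has $\mathcal E_G\ge cLR^2/\sqrt N$ in its problem. Exact Iso-C has $\mathcal E_G\ge cLR^2$ in its problem.

The TIES statement also holds when the surviving entries are summed and divided by $N$. This is the sign-consensus merge of [1], so the inequality in [1, Corollary 1] can fail.

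**Remark 4 (Scope).** These are worst-case results, and the upper bounds control the expected gap only. A non-linear rule may still win by reducing the training loss.

The operator norm in Theorem 1 cannot be replaced by a Frobenius bound alone. Let $v=\sum_i2^i\varepsilon_i$ for independent signs $\varepsilon_i$. Consider the vector with coordinates $(1+(v-k)^2)^{-1}$, where $k$ ranges over the possible values of $v$. It has size $2$, bounded Euclidean norm, and influence at least $c$.

## V. Conclusion

A bounded merge of many independent experts generalizes whenever short matrix formulas approximate it, however the experts were trained. Averaging, sign election and whitening obey three different sharp laws. Exact whitening has no vanishing worst-case guarantee, and damping restores one at a cost logarithmic in the precision. Rules that optimize their coefficients iteratively, such as AdaMerging, have no evident short formula and remain to be analyzed.

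## Appendix: Proofs

### Step 1: Proof of Lemma 1

The function $h_i=F_i-f_i$ is $2L$-smooth. With $\bar M_i=\mathbb E_iM$,
$$\big|h_i(M)-h_i(\bar M_i)-\langle\nabla h_i(\bar M_i),M-\bar M_i\rangle\big|\le L\|M-\bar M_i\|^2 .$$
The point $\bar M_i$ is independent of $\mathcal D_i$. Hence $\mathbb Eh_i(\bar M_i)=0$ and $\mathbb E\|\nabla h_i(\bar M_i)\|^2\le\sigma^2/n$. Take expectations, average over $i$, and apply Cauchy–Schwarz. ∎

### Step 2: Proof of Theorem 1

**Reduction to the cube.** Draw two independent copies $U_i^{+},U_i^{-}$ of each $U_i$ and condition on them. For $\varepsilon\in\{\pm1\}^N$ put
$$\mu(\varepsilon)=M(U_1^{\varepsilon_1},\dots,U_N^{\varepsilon_N})=\sum_{A\subseteq[N]}\hat\mu(A)\chi_A(\varepsilon),\qquad\chi_A=\prod_{i\in A}\varepsilon_i .$$
Every pooled statistic is now an affine function of $\varepsilon$. We will prove
$$\sum_A\sqrt{|A|}\,\|\hat\mu(A)\|^2\le4\Lambda(M).\tag{1}$$

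**Commutators.** A matrix-valued function $\Phi$ on the cube acts by pointwise multiplication on vector-valued functions. For $0\le k<N$, let $\Pi_k$ be the orthogonal projection onto functions of degree at most $k$. Define
$$\partial_k\Phi=\Pi_k\Phi-\Phi\Pi_k=\Pi_k\Phi(I-\Pi_k)-(I-\Pi_k)\Phi\Pi_k .$$
The last two terms have orthogonal domains and orthogonal ranges. Therefore
$$\|\partial_k\Phi\|_{\rm op}\le\max_\varepsilon\|\Phi(\varepsilon)\|_{\rm op}.\tag{2}$$

**Short formulas have commutators of low rank.** For a constant matrix, $\partial_k\Phi=0$. Multiplication by a pooled statistic changes the degree by at most one, so its commutator only connects the levels $k$ and $k+1$. One side of the matrix is at most $d$, so the rank is at most
$$r_k=d\left[\binom Nk+\binom N{k+1}\right].$$
The map $\partial_k$ is linear and satisfies
$$\partial_k(\Phi\Psi)=(\partial_k\Phi)\Psi+\Phi(\partial_k\Psi),\qquad\partial_k(\Phi^{-1})=-\Phi^{-1}(\partial_k\Phi)\Phi^{-1}.$$
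By induction, a formula of size $s$ has $\operatorname{rank}\partial_k\Phi\le sr_k$.

Apply (2) to $\mu-\Phi$. It shows that the $(sr_k+1)$-th largest singular value of $\partial_k\mu$ is at most $\rho_s$. Grouping the singular values into blocks of $r_k$ gives $\|\partial_k\mu\|^2_{\rm HS}\le r_k\sum_s\rho_s^2$ for the Hilbert–Schmidt norm. Since $\sum_kr_k\le2d\,2^N$,
$$\sum_k\|\partial_k\mu\|_{\rm HS}^2\le2^{N+1}\Lambda(M).\tag{3}$$

**Evaluating the left side.** In the basis $(\chi_A)$, the $(T,T')$ block of $\partial_k\mu$ is
$$\big(\mathbf 1_{|T|\le k}-\mathbf 1_{|T'|\le k}\big)\,\hat\mu(T\triangle T').$$
The squares of the scalar factor sum over $k$ to $\big||T|-|T'|\big|$. Fix $A=T\triangle T'$ and let $T$ be uniform. Then $|T|-|T'|$ is a sum $Y_{|A|}$ of $|A|$ independent signs. So the left side of (3) equals
$$2^N\sum_A\mathbb E|Y_{|A|}|\;\|\hat\mu(A)\|^2 .$$
For $a\ge1$, Hölder's inequality gives $\mathbb E|Y_a|\ge(\mathbb EY_a^2)^{3/2}/(\mathbb EY_a^4)^{1/2}\ge\sqrt{a/3}$. This proves (1).

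**Conclusion.** Flipping $\varepsilon_i$ resamples $U_i$. Hence
$$\mathcal I(M)=\frac2N\,\mathbb E\sum_A|A|\,\|\hat\mu(A)\|^2\le\frac{8\Lambda(M)}{\sqrt N}.$$
Likewise $\mathbb E\|M-M'\|^2=2\,\mathbb E\sum_A\big(1-(1-2p)^{|A|}\big)\|\hat\mu(A)\|^2$. The bracket is at most $\min\{2,2p|A|\}\le2\sqrt{p|A|}$, which gives the second claim. Lemma 1 gives the third. ∎

### Step 3: Upper Bounds in Theorem 2

By Lemma 1 it suffices to show $\mathcal I\le CR^2\alpha$. In every case $\mathcal I\le\mathbb E\|M\|^2\le R^2$, so (d) follows from Theorem 1. For (a), $\mathcal I=N^{-3}\sum_i\mathbb E\|\tau_i-\mathbb E\tau_i\|^2\le R^2/N^2$.

The second expression in Definition 1 shows that $\mathcal I^{1/2}$ is a seminorm. For scalar $\phi$ it also gives
$$\mathcal I(\phi M)^{1/2}\le\sup|\phi|\;\mathcal I(M)^{1/2}+\sup\|M\|\;\mathcal I(\phi)^{1/2}.\tag{4}$$

**TIES.** In one coordinate the output is $\mathbf 1_{S>0}\,m_++\mathbf 1_{S<0}\,m_-$. Here $S$ is the sum of the trimmed entries, and $m_\pm$ are the means of the positive and negative entries, taken as $0$ if there are none.

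Each $m_\pm$ is bounded by $B$. It is the uniform limit, as $t\downarrow0$, of the size-2 formula $\text{sum}/(\text{count}+t)$. So $\mathcal I(m_\pm)\le16B^2/\sqrt N$.

On the cube of Step 2, $\phi=\mathbf 1_{S>0}$ is monotone in each variable. Flipping $\varepsilon_i$ therefore changes it with probability $2|\hat\phi(\{i\})|$. By Parseval and Cauchy–Schwarz, these probabilities sum to at most $\sqrt N$. Hence $\mathcal I(\phi)\le1/(2\sqrt N)$, and the same holds for $\mathbf 1_{S<0}$. Apply (4) and sum over coordinates to obtain (b).

A bounded monotone function of $S$ is a constant plus an integral of such threshold indicators. Together with the treatment of the scalar factor below, this proves the claim about diagonal experts in Remark 3.

**Lemma 2 (Newman approximation).** Let $G$ be symmetric with spectrum in $[t^2,4^Jt^2]$, where $t>0$ and $J\ge1$. For each $m\ge1$ there is an expression, depending only on $t,J,m$ and using $G$ at most $mJ$ times, that equals $(I+E)G^{-1/2}$. Here $E$ commutes with $G$ and $\|E\|_{\rm op}\le3^{1-m}$.

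*Proof.* Write $P(y)=\prod_{j=1}^J(2^jt+y)^m=P_0(y^2)+yP_1(y^2)$ and $b(y)=P(-y)/P(y)$. For $y\in[t,2^Jt]$, all ratios $|2^jt-y|/(2^jt+y)$ are at most $1$, and one is at most $1/3$. So $|b|\le3^{-m}$, and
$$\frac{yP_1(y^2)}{P_0(y^2)}=\frac{1-b}{1+b}$$
is within $3^{1-m}$ of $1$. Evaluate $P_1(G)P_0(G)^{-1}$ by Horner's rule. ∎

**Iso-C.** Let $t=B/\kappa$, $G=\bar\tau^\top\bar\tau+t^2I$, $J=\lceil\log_2(2\kappa)\rceil$ and $Q=\bar\tau G^{-1/2}$. We have $\|Q\|_{\rm op}\le1$, and Lemma 2 gives $\rho_{3mJ}(Q)\le3^{1-m}$. Thus $\Lambda(Q)\le7dJ$ and $\mathcal I(Q)\le56\,dJ/\sqrt N$.

The scalar $\|\bar\tau\|_*/d$ lies in $[0,B]$ and changes by at most $2B/N$ when one expert changes. Now (4) gives (c) for finite $\kappa$. For $\kappa=\infty$, use $\mathcal I\le R^2$. ∎

**Damped TSV-M (Remark 1).** Let $V_i\Sigma_iW_i^\top$ be the SVD of $\tau_i$ truncated to rank $r\le d/N$. The rule is
$$M=\Big(\kappa^{-2}I+\sum_iV_iV_i^\top\Big)^{-1/2}\Big(\sum_iV_i\Sigma_iW_i^\top\Big)\Big(\kappa^{-2}I+\sum_iW_iW_i^\top\Big)^{-1/2}.$$
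This is $\operatorname{diag}(\Sigma_i)$ multiplied on both sides by contractions, so $\|M\|_{\rm op}\le B$. Lemma 2, with $J=O(\log(\kappa N))$, approximates $M$ within $3^{2-m}B$ using at most $3mJ$ occurrences of the three sums.

Replacing one expert changes each sum by rank at most $2r$. It therefore changes the approximant by rank at most $6rmJ$. Grouping singular values as in Step 2 gives $\|M-M^{(i)}\|^2\le CrJB^2\le CR^2\log(\kappa N)/N$. ∎

### Step 4: Experts with Large Influence

In this step expert $i$ equals $\tau_i^{\varepsilon_i}$ for independent uniform signs $\varepsilon_i$. For each rule we find a function $\mu(\varepsilon)$ with $\mathcal I(\mu)\ge c\alpha R^2$. It is the output of the rule, with the scalar factor omitted in the case of Iso-C.

Put $u=\sum_i\varepsilon_i$. Let $\theta_1\in\{0,1\}$ have the parity of $N$, and let $\theta_j=\theta_1+4(j-1)$ for $j\le J\le\lceil\sqrt N/4\rceil$. Suppose that $\|\mu(\varepsilon)-\mu(\varepsilon')\|\ge\Gamma$ whenever $u(\varepsilon)=\theta_j$ and $u(\varepsilon')=\theta_j-2$ for some $j\le J$. Then
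$$\mathcal I(\mu)\ge c\,\Gamma^2J/\sqrt N.\tag{5}$$
Indeed, $|\theta_j-1|\le\min\{\sqrt N,N-1\}$. So a sum of $N-1$ signs equals $\theta_j-1$ with probability at least $c/\sqrt N$.

The numbers $u-\theta_j$ are distinct even integers, so
$$\sum_{j:\,\theta_j\ne u}(u-\theta_j)^{-2}\le\pi^2/12<1.\tag{6}$$

**Averaging.** Take $\tau_i^\pm=\pm1$. Then $\mathcal I=N^{-2}$.

**TIES.** Take $a_i=(-1)^i$ for $i\le2\lfloor N/2\rfloor$, and $a_N=0$ if $N$ is odd. Let $\tau_i^\pm=a_i\pm\delta$ for any $0<\delta\le1/2$, with no trimming for now. The sum of the entries is $\delta u$. The output is non-negative for $u\ge0$ and at most $-1/6$ for $u<0$, with either normalization. Apply (5) with $J=1$.

**Formulas.** Take $\tau_i^\pm=\pm1$, $J=\min\{\lfloor s/2\rfloor,\lceil\sqrt N/4\rceil\}$, and
$$\mu=\tfrac12\sum_{j\le J}\big(1+(u-\theta_j)^2\big)^{-1}.$$
This has size $2J\le s$. By (6), $0\le\mu\le1$. Moreover $\mu\ge1/2$ at $u=\theta_j$, and $\mu\le\pi^2/24$ at $u=\theta_j-2$. Apply (5).

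**Iso-C.** Let $g_t(x)=x/\sqrt{x^2+t^2}$, with $g_0=\operatorname{sign}$ and $g_0(0)=0$. We need two lemmas.

**Lemma 3 (Relative perturbation).** If $\Delta$ is symmetric, $W$ is invertible and $S=W\Delta W^\top$, then for all $t\ge0$,
$$\|g_t(S)-g_t(\Delta)\|\le2\|I-W^{-1}\|+2\|W-I\| .$$

*Proof.* For $x\ne y$ we have $|g_t(x)-g_t(y)|\le2|x-y|/(|x|+|y|)$. This is clear if $xy\le0$. For $x>y>0$ it follows from $g_t(y)\ge(y/x)g_t(x)$, and the negative case is symmetric.

Write $S-\Delta=SE_1+E_2\Delta$ with $E_1=I-W^{-\top}$ and $E_2=W-I$. For unit eigenvectors with $S\varphi=x\varphi$ and $\Delta\psi=y\psi$,
$$(x-y)\varphi^\top\psi=x\,\varphi^\top E_1\psi+y\,\varphi^\top E_2\psi .$$
Hence $\varphi^\top(g_t(S)-g_t(\Delta))\psi=(g_t(x)-g_t(y))\varphi^\top\psi$ has absolute value at most $2|\varphi^\top E_1\psi|+2|\varphi^\top E_2\psi|$. Take the Euclidean norm over two orthonormal eigenbases. ∎

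The next matrix is the adjacency matrix of a weighted tree, and its sign is close to a matching of that tree. When $u$ hits some $\theta_j$, one edge vanishes and the matching shifts along an entire path.

**Lemma 4 (A matrix with an unstable sign).** Let $\gamma=1/64$ and $x\vee y=xy^\top+yx^\top$. On $\mathbb R^{4J+1}$, with orthonormal basis $v_1,\dots,v_J$, $w_1,\dots,w_J$, $e_1,\dots,e_{2J+1}$, define
$$S(u)=\sum_{j=1}^J\big[(u-\theta_j)\,v_j\vee w_j+\gamma\,v_j\vee e_1\big]+\sum_{k=1}^{2J}\gamma^{k+1}e_k\vee e_{k+1}.$$
If $0\le t\le\gamma^{2J+1}$, then $\|g_t(S(\theta_l))-g_t(S(\theta_l-2))\|\ge\sqrt J$ for every $l\le J$.

*Proof.* Put $e_{2J+2}=0$. In both cases we write $S(u)=W\Delta W^\top$, using $W(x\vee y)W^\top=Wx\vee Wy$. For each $j$ with $\theta_j\ne u$, set $Ww_j=w_j+\gamma e_1/(u-\theta_j)$. Basis vectors not mentioned are fixed by $W$.

*Case $u=\theta_l-2$.* Set $We_k=e_k+\gamma e_{k+2}$ for odd $k\le2J$, and
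$$\Delta=\sum_j(u-\theta_j)\,v_j\vee w_j+\sum_{k\le2J\text{ odd}}\gamma^{k+1}e_k\vee e_{k+1}.$$

*Case $u=\theta_l$.* Set $Wv_l=v_l+\gamma e_2$ and $We_k=e_k+\gamma e_{k+2}$ for even $k\le2J$, and
$$\Delta=\sum_{j\ne l}(u-\theta_j)\,v_j\vee w_j+\gamma\,v_l\vee e_1+\sum_{k\le2J\text{ even}}\gamma^{k+1}e_k\vee e_{k+1}.$$

Expanding verifies $S(u)=W\Delta W^\top$ in each case.

By (6), $W-I$ maps the span of the $w_j$ to the line through $e_1$ with norm at most $\gamma$. It maps the other basis vectors to zero or to $\gamma$ times distinct basis vectors other than $e_1$. So $\|W-I\|_{\rm op}\le\gamma$ and $\|I-W^{-1}\|_{\rm op}\le\gamma/(1-\gamma)$. Lemma 3 gives
$$\|g_t(S(u))-g_t(\Delta)\|\le5\gamma\sqrt{5J}.$$

Each $\Delta$ is a weighted matching, so $g_t(\Delta)$ is obtained by applying $g_t$ to the weights. Each of the $2J$ path edges lies in exactly one of the two matchings. Its weight is at least $t$, so its image is at least $1/\sqrt2$. The two matrices $g_t(\Delta)$ are therefore at distance at least $\sqrt{2J}$. Finally, $\sqrt{2J}-10\gamma\sqrt{5J}\ge\sqrt J$. ∎

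Suppose $\kappa\ge\max\{N^2,2^{40}\}$, and let $J=\min\{\lfloor\log_2\kappa/40\rfloor,\lceil\sqrt N/4\rceil\}$. With $\delta=1/(4N)$, take
$$\tau_i^\pm=I_{4J+1}\oplus\delta\,S(\pm N).$$
Since $\|S(\pm N)\|_{\rm op}\le3N$, we may take $B=1$ and $R^2=8J+2$. Since $S$ is affine in $u$, we have $\bar\tau=I\oplus\delta S(u)$.

Put $\mu=g_{1/\kappa}(\bar\tau)$. Its second block is $g_t(S(u))$, where
$$t=4N/\kappa\le4\kappa^{-1/2}\le2^{2-20J}\le\gamma^{2J+1}.$$
Lemma 4 and (5) give $\mathcal I(\mu)\ge cJ^2/\sqrt N\ge c'\alpha R^2$. If $\kappa=\infty$, then $t=0$ and every $\delta\in(0,1/(4N)]$ works.

If $N^2\le\kappa<2^{40}$, take $\tau_i^\pm=\operatorname{diag}(1,\pm1)$ and $\mu=g_{1/\kappa}(\bar\tau)$. Then (5) with $J=1$ and $\Gamma=1/\sqrt2$ suffices, because $\log\kappa$ is bounded.

In both constructions the mean singular value of $\bar\tau$ lies in $[1/2,1]$.

### Step 5: Lower Bounds in Theorem 2

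Let $\mathcal P_i$ be uniform on $\mathcal Z_i$, where the $\mathcal Z_i$ are disjoint sets of size $2n$. Let $\mathfrak D$ be the set of all $n$-element multisets drawn from a single $\mathcal Z_i$. Let $\omega=(\omega_D)_{D\in\mathfrak D}$ be a vector of independent uniform signs. For datasets $\mathcal D_1,\dots,\mathcal D_N$, define
$$T_i(\omega)=\tau_i^{\omega_{\mathcal D_i}},\qquad X(\omega)=\mu(\omega_{\mathcal D_1},\dots,\omega_{\mathcal D_N}).$$
Given points $\omega^1,\dots,\omega^H$, the *lift* of a matrix-valued function $Y$ is the block-diagonal matrix $\widetilde Y=H^{-1/2}\bigoplus_hY(\omega^h)$.

**Lemma 5 (Influence is attained as a gap).** Let $\tau_i^\pm$, $\mu(\varepsilon)$ and constant matrices $a_i$ have Frobenius norm at most $R$, and let $\mathcal I(\mu)\ge\beta R^2$ with $\beta>0$. There are $H=O(\beta^{-2}nN\log2n)$ points $\omega^h$, and compact convex sets $C_z$ in the ball of radius $R$ containing $0$ and all $\widetilde a_i$, with the following property. For the loss $\frac L2\operatorname{dist}(x,C_z)^2$, all datasets and all $\lambda\in[1/2,1]$,
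$$f_i(\widetilde T_i)=0,\qquad f(\lambda\widetilde X)=0,\qquad F(\lambda\widetilde X)\ge L\beta R^2/32 .$$

*Proof.* Let $\mathcal X$ consist of $0$, the constants $a_i$, and the functions $T_i$ and $X$ for all datasets. Then $\log|\mathcal X|=O(nN\log2n)$. Draw the $\omega^h$ independently. By Hoeffding's inequality and a union bound, some choice satisfies
$$\big|\langle\widetilde Y,\widetilde Y'\rangle-\mathbb E_\omega\langle Y,Y'\rangle\big|\le\beta R^2/32\quad\text{for all }Y,Y'\in\mathcal X.\tag{7}$$

For $z\in\mathcal Z_i$, let $\mathcal X_z$ consist of the members of $\mathcal X$ that do not depend on $\omega_D$ for any task-$i$ dataset $D$ with $z\notin D$. Let $C_z$ be the convex hull of their lifts. If $z\in\mathcal D_i$, then $0,T_i,X\in\mathcal X_z$. This proves the two equalities.

If $z\in\mathcal Z_i\setminus\mathcal D_i$, no convex combination $Y$ of $\mathcal X_z$ depends on $\omega_{\mathcal D_i}$. Hence $\mathbb E_\omega\|\lambda X-Y\|^2\ge\lambda^2I_i$, where $I_i=\mathbb E\|\mu-\mathbb E_i\mu\|^2$. Expanding the square and using (7) gives
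$$\operatorname{dist}(\lambda\widetilde X,C_z)^2\ge I_i/4-\beta R^2/8 .$$
A fresh sample avoids $\mathcal D_i$ with probability at least $1/2$. Averaging over $i$ finishes the proof. ∎

The loss is convex and $L$-smooth, with gradient $L(x-\operatorname{proj}_{C_z}x)$. So $\sigma\le LR$, and $\min F=F(0)=0$.

Apply Lemma 5 to the examples of Step 4, with $\beta=c\alpha$ and experts $\widetilde T_i$. Lifting divides $B$ by $\sqrt H$ and multiplies $d$ by $H$, so it preserves $R$. It remains to identify the merged model.

- Averaging returns $\widetilde X$. So does the formula of Step 4, with its constants rescaled.
- TIES returns $\widetilde X$ after we append enough zero coordinates that trimming removes only zeros. This multiplies $R^2$ by a factor depending only on the kept fraction.
- Iso-C returns $\lambda\widetilde X$ with $\lambda\in[1/2,1]$, by the last sentence of Step 4.

Rescaling gives any prescribed $R$. The dimension is polynomial in $n$ and $N$. ∎

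### Step 6: Proof of Theorem 3

The examples of Step 4 for TIES and exact Iso-C have the form $\tau_i^\pm=a_i+\delta b_i^\pm$. The number $\delta>0$ may be arbitrarily small, and $a_i$, $b_i^\pm$, $\beta$ and $H$ do not depend on it. Apply Lemma 5, with the padding above for TIES. For a task-$i$ dataset $D$, let $\widetilde b_D$ be the lift of $\omega\mapsto b_i^{\omega_D}$.

Add a second, vector-valued layer $y$ with one basis vector $\mathbf 1_z$ for each possible sample. It is merged by averaging or by TIES. Put $q=1-\eta L/4$, $A_i=\widetilde a_i/(1-q^K)$ and $p_D=\frac1n\sum_{z\in D}\mathbf 1_z$. For a small $\nu>0$ and a task-$i$ dataset $D$, define
$$(x_k,y_k)=(1-q^k)\,(A_i,\nu p_D),\qquad0\le k\le K-1 .$$

Since $K\ge2$, the points $(x_{K-1},y_{K-1})$ are distinct for distinct $D\in\mathfrak D$. They also differ from all points with $k<K-1$, because the coordinates of $y_k$ sum to $(1-q^k)\nu$. Choose smooth bump functions $\chi_D$ that equal $1$ near $(x_{K-1},y_{K-1})$ and have disjoint compact supports avoiding all points with $k<K-1$. Set
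$$h(x,y)=\sum_D\chi_D(x,y)\,\langle\widetilde b_D,x\rangle .$$
This function and its first two derivatives are bounded independently of $\delta$. For $z\in\mathcal Z_i$, define
$$\ell(x,y;z)=\frac L4\operatorname{dist}(x,C_z)^2+\frac L8\|x-A_i\|^2+\frac L8\|y-\nu\mathbf 1_z\|^2+\frac\delta\eta\big(\sup|h|-h(x,y)\big).$$

The first three terms have total curvature between $L/4$ and $3L/4$. For small $\delta$, the loss is therefore non-negative, $L$-smooth and $L/8$-strongly convex. The gradients for any two samples differ by a bounded amount, so variance and heterogeneity are bounded.

**The trajectory.** Each $x_k$ lies on the segment from $0$ to $\widetilde a_i$, where the distance term has zero gradient. Also $h$ vanishes near the iterates with $k<K-1$. By induction, gradient descent follows $(x_k,y_k)$ up to $k=K-1$. The last step receives the extra term $\delta\widetilde b_D$ and ends at
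$$\big(\widetilde a_i+\delta\widetilde b_D,\ (1-q^K)\nu p_D\big)=\big(\widetilde T_i,\ (1-q^K)\nu p_D\big).$$
Two datasets give experts at distance $O(\delta+\nu)$. This proves claim 1, after a rescaling by a constant factor to accommodate the small second layer.

**The gaps.** The second term of $\ell$ is the same for all samples of a task, so it contributes nothing to $F-f$. The third and fourth terms contribute arbitrarily little if we choose $\nu$, and then $\delta$, small enough.

At the TIES or Iso-C merge, the first term contributes at least $L\beta R^2/64$ by Lemma 5. This proves claim 3.

The averaged first layer is within $O(\delta)$ of $\frac1N\sum_i\widetilde a_i$, which lies in every $C_z$. So the gap of averaging is at most $\xi$ in absolute value. In the TIES problem $\sum_iA_i=0$, and hence $\inf f\ge\frac L{8N}\sum_i\|A_i\|^2$. The population risk of the average tends to this value as $\delta\to0$ and then $\nu\to0$. This proves claim 2. ∎
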